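# Minimax Estimation of Quantum States with a Limited Number of Measurement Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of an arbitrary $d$-dimensional quantum state from one copy under the relative entropy loss, when the measurement has at most $N$ outcomes. We prove that the minimax risk is at least $\log d-\alpha/d+\beta/N-Cd/N^2$, where $\alpha=2\log2-1$, $\beta=2\log 2-1/2$ and $C$ is an absolute constant. For $d\ll N\ll d^2$, direct sums of 2-designs attain this bound up to $o(1/N)$. The lower bound uses a prior adapted to the measurement. Without a limit on the number of outcomes, the minimax measurements are exactly the 2-designs. Thus every SIC-POVM is minimax, which answers a question of Koyama, Matsuda and Komaki.

**Keywords:** conditional Holevo mutual information; latent information prior; minimax POVM; projective design; SIC-POVM

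---

## 1. Introduction

The accuracy of quantum state estimation depends on both the measurement and the estimator. Tanaka and Komaki [1] identified the Bayes estimator under the relative entropy loss. Koyama, Matsuda and Komaki [2] extended the latent information priors of Komaki [3] to this setting and obtained minimax estimators for a given positive operator-valued measure (POVM). For a qubit, they also showed that the symmetric informationally complete POVM (SIC-POVM) minimizes the minimax risk. They asked whether this remains true in higher dimensions.

We consider their model in dimension $d\ge2$. One copy of an unknown state $\sigma$ on $\mathbb C^d$ is measured by a POVM $E=\{E_x\}$, and a second copy is predicted by a density operator $\rho(x)$. With $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$, let

$$R(E)=\inf_\rho\sup_\sigma\sum_x\operatorname{Tr}(E_x\sigma)\,D(\sigma\|\rho(x)),\qquad R_{d,N}=\inf_{E}R(E).$$

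The supremum includes all mixed states, and the last infimum is over POVMs with at most $N$ outcomes. If a measurement setting is chosen at random and recorded, it counts as part of the outcome. The minimax risk without an observation is $\log d$, so we call $\log d-R(E)$ the gain of $E$.

Quadeer, Tomamichel and Ferrie [4] generalized the results of [2] to Bregman divergences, and found minimax measurements for covariant models and for a qubit. Hayashi, Dasgupta and Warsi [5] solved the pure state model with unrestricted measurements. For one copy, their minimax risk is $\log d-G_d$, where

$$G_d=\frac{2\log2}{d+1}-\log\Big(1+\frac1d\Big)=\frac\alpha d-\frac\beta{d^2}+O(d^{-3}),\qquad \alpha=2\log 2-1,\quad\beta=2\log2-\frac12. \tag{1}$$

For the worst-case fidelity on pure states, the optimal measurements are the 2-designs [6,7]. A short argument along the same lines shows that they are also the minimax POVMs here, with gain $G_d$. This answers the question in [2] and shows that the full gain requires at least $d^2$ outcomes.

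Our main question is how far the number of outcomes can be reduced. The uniform prior, which supplies the lower bounds in [2,5], cannot answer it. Under this prior, every rank-one POVM has the same Bayes risk, even a single orthonormal basis. Welch-type bounds, including the recent ones of Castellano et al. [8], control the mean-square distance from a design, whereas the minimax risk depends on a one-sided worst case.

We construct a prior from the measurement and prove, for all $d$ and $N$,

$$R_{d,N}\ \ge\ \log d-\frac\alpha d+\frac\beta N-\frac{Cd}{N^2}. \tag{2}$$

The bound is informative when $N/d$ is large. When $N/d\to\infty$ and $N/d^2\to0$, it is attained up to $o(1/N)$ by splitting $\mathbb C^d$ into orthogonal blocks and using a small 2-design in each block. Consequently, when $\varepsilon\to0$ and $\varepsilon d\to\infty$, the least number of outcomes that retains a fraction $1-\varepsilon$ of the full gain is asymptotic to

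$$\frac{\beta d}{\alpha\varepsilon}\approx\frac{2.29\,d}{\varepsilon}.$$

## 2. Preliminaries

### 2.1. Measurements and Designs

All POVMs have finitely many outcomes and nonzero elements. We write $E_x=a_x\tau_x$, where $a_x=\operatorname{Tr}E_x$ and $\tau_x$ is a state. Thus $\sum_xa_x=d$. Let $F$ be the swap operator on $\mathbb C^d\otimes\mathbb C^d$. A POVM is a (weighted) 2-design if every $\tau_x$ is pure and

$$\sum_xa_x\,\tau_x\otimes\tau_x=\frac{I+F}{d+1}. \tag{3}$$

A 2-design has at least $d^2$ outcomes, and those with exactly $d^2$ outcomes are the SIC-POVMs [7,9]. If $d$ is a prime power, a complete set of mutually unbiased bases gives a 2-design with $d(d+1)$ outcomes [10,11].

Compressing (3) to a subspace and rescaling the weights gives (3) on that subspace, and a partial trace shows that the result is a POVM. By the prime number theorem, $\mathbb C^k$ therefore has a 2-design with $(1+o(1))k^2$ outcomes (see also [12]).

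### 2.2. Bayes Risk

Let $S$ be the von Neumann entropy. For a prior $\pi$, let $p_\pi(x)$ be the marginal probability of $x$ and let $\sigma_\pi(x)$ be the posterior mean of $\sigma$. The Bayes risk is minimized by $\sigma_\pi(x)$, uniquely where $p_\pi(x)>0$ [1]. The minimum is the conditional Holevo mutual information $I_E(\pi)$, and its maximizers are the latent information priors [2]. For a prior on pure states,

$$R(E)\ge I_E(\pi)=\sum_xp_\pi(x)\,S(\sigma_\pi(x)). \tag{4}$$

The uniform prior on pure states gives $\sigma_\pi(x)=(I+\tau_x)/(d+1)$. As in [5], strict concavity of $S$ yields

$$R(E)\ge I_E(\pi)\ge\log d-G_d \tag{5}$$

for this prior. The second inequality is an equality only if every $\tau_x$ is pure.

### 2.3. Notations

The operator norm is $\|\cdot\|$. For a linear map on matrices, it is taken with respect to the Hilbert–Schmidt norm. An operator $Y$ on $\mathbb C^d\otimes\mathbb C^d$ defines the map $\widehat Y(Z)=\operatorname{Tr}_1[(Z\otimes I)Y]$.

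A flattening of a tensor $T=(T_{ijkl})$ is the matrix obtained by dividing its indices into inputs and outputs. We write $\|T\|_{1,3}$ and $\|T\|_{2,2}$ for the largest operator norms of flattenings with one and two inputs, respectively.

We put $\varphi(s)=s\log s-s+1\ge0$. All constants, including those in $O(\cdot)$, are absolute.

## 3. Lower Bound on the Minimax Risk

In this section, we obtain (2) from four lemmas. The first reduces the choice of a prior to the choice of fourth moments.

**Lemma 1.** *Let $z\in\mathbb C^d$ be a random vector with $\mathbb E|z|^2=d$ and $\mathbb E|z|^4<\infty$. Put $X=\mathbb E(|z\rangle\langle z|)^{\otimes2}$. Then there is a prior $\pi$ on pure states with $\int\sigma\otimes\sigma\,\mathrm d\pi=X/\operatorname{Tr}X$, and*

$$\log d-R(E)\le\frac1{d^2}\sum_xa_x\operatorname{Tr}\varphi\big(\widehat X(\tau_x)\big).$$

**Proof.** Let $\pi$ be the law of $|z\rangle\langle z|/|z|^2$ after reweighting by $|z|^4/\operatorname{Tr}X$. Put $W_x=\widehat X(\tau_x)$ and $w_x=\operatorname{Tr}W_x$. Then $p_\pi(x)=a_xw_x/\operatorname{Tr}X$ and $\sigma_\pi(x)=W_x/w_x$. Moreover,

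$$w_x\{\log d-S(W_x/w_x)\}=\operatorname{Tr}\varphi(W_x)-d\,\varphi(w_x/d)\le\operatorname{Tr}\varphi(W_x).$$

The claim follows from (4) and $\operatorname{Tr}X=\mathbb E|z|^4\ge d^2$. □

A standard complex Gaussian vector gives $X=I+F$ and the uniform prior. The next two lemmas allow us to perturb these moments in any dimension.

**Lemma 2.** *There is a constant $C_0$ with the following property. If a fully symmetric tensor $T$ of order four on $\mathbb R^n$ satisfies*

$$\|T\|_{2,2}+C_0\|T\|_{1,3}^2\le1,$$

*then some random vector in $\mathbb R^n$ has mean zero, covariance $I$ and fourth cumulant tensor $2T$.*

The condition $T\ge-I$, for $T$ as an operator on $\mathbb R^n\otimes\mathbb R^n$, is necessary because quadratic forms have nonnegative variance. Lemma 2 reaches this threshold as $\|T\|_{1,3}\to0$, and this is what gives the exact coefficient $\beta$.

The proof transforms a Gaussian vector by a cubic polynomial, as Fleishman [13] did in one dimension. It also uses the smallness of crossing contractions, an idea found in [14].

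**Lemma 3.** *Let $Y$ be a Hermitian operator supported on the symmetric subspace of $\mathbb C^d\otimes\mathbb C^d$. If*

$$\max\{\|Y\|/2,\ \|\widehat Y\|\}+C_0\|\operatorname{Tr}_2Y^2\|\le1,$$

*then $I+F-Y=\mathbb E(|z\rangle\langle z|)^{\otimes2}$ for a random vector $z$ with $\mathbb E|z|^2=d$.*

The last lemma adapts the perturbation to the measurement. It uses the sum of squares of an orthonormal basis of a matrix space, which does not depend on the basis. This invariant also appears in Barvinok and Rudelson [15]. Put

$$\kappa=N/d,\qquad \gamma(s)=\min\{2,\ s^{-1/2},\ 2/s\},\qquad\gamma(0)=2.$$

**Lemma 4.** *Let $E$ have at most $N$ outcomes. There are a positive definite matrix $\Gamma$ and Hermitian matrices $A_i$ with the following properties, where $\Lambda(Z)=\sum_i\operatorname{Tr}(A_iZ)A_i$ and $\Phi(Z)=\sum_iA_iZA_i$.*

1. *The eigenvalues of $\Gamma$ are $\gamma(s_j)/\sqrt\kappa$, where $s_j\ge0$ and $\sum_{j=1}^ds_j\le d$.*
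2. *$\Lambda(\tau_x)=\Gamma\tau_x\Gamma$ for every $x$, and $\Phi(\tau)\le\operatorname{Tr}(\Gamma\tau)\,\Gamma$ for every state $\tau$.*
3. *$\|\Lambda\|\le4/\kappa$, $\ \sum_iA_i^2\le4I$, $\ \|\sum_iA_i\otimes A_i\|\le1$ and $\|\Phi\|\le1$.*

Taking $Y$ slightly smaller than $(I+F)\sum_iA_i\otimes A_i$, we obtain the main result.

**Theorem 1.** *There is a constant $C$ such that, for all $d\ge2$ and $N\ge1$, every POVM on $\mathbb C^d$ with at most $N$ outcomes satisfies*

$$R(E)\ge\log d-\frac\alpha d+\frac\beta N-\frac{Cd}{N^2}.$$

No assumption is made on the ranks or traces of the $E_x$. The same prior bounds the worst-case fidelity considered in [7].

**Proposition 1.** *If $E$ has at most $N$ outcomes and every $\tau_x$ is pure, then*

$$\min_{|u|=1}\sum_xa_x\langle u|\tau_x|u\rangle^2\le\frac2d-\frac2N+O\Big(\frac d{N^2}\Big).$$

Lemmas 2–4, Theorem 1 and Proposition 1 are proved in Appendix A.

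## 4. Direct Sums of Designs

In this section, we construct measurements that match Theorem 1. Note that $G_k>0$ for $k\ge2$, because $(k+1)\log(1+1/k)$ is strictly decreasing and equals $2\log 2$ at $k=1$.

**Theorem 2.** *Split $\mathbb C^d$ into orthogonal blocks of dimensions $k_1,\dots,k_m\ge2$, and let $E$ be the union of one 2-design on each block. Then*

$$R(E)\le\log d-\Big(\sum_{b=1}^m\frac1{G_{k_b}}\Big)^{-1}. \tag{6}$$

*If every block has dimension $k$, then $R(E)=\log d-(k/d)G_k$. In that case, the law of the pure state $\sqrt{k/d}\,(u_1,\dots,u_m)$, with independent uniform unit vectors $u_b$, is a latent information prior.*

**Proof.** Let $P_b$ be the projection onto block $b$. For an outcome $x$ in this block, set

$$\rho(x)=\frac1d\Big\{I-P_b+\frac{k_b}{k_b+1}(P_b+\tau_x)\Big\}. \tag{7}$$

Then $\log(d\rho(x))=\tau_x\log2-P_b\log(1+1/k_b)$. Put $\sigma_b=P_b\sigma P_b$ and $q_b=\operatorname{Tr}\sigma_b$. By (3), the risk at $\sigma$ equals

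$$\log d-\sum_bG_{k_b}q_b^2-S(\sigma)+\sum_b\frac{\log2}{k_b+1}\big(q_b^2-\operatorname{Tr}\sigma_b^2\big). \tag{8}$$

The numbers $q_b^2-\operatorname{Tr}\sigma_b^2$ are nonnegative, and their sum is

$$\operatorname{Tr}\Big[(\sigma\otimes\sigma)(I-F)\sum_bP_b\otimes P_b\Big]\le1-\operatorname{Tr}\sigma^2\le S(\sigma).$$

Hence (8) is at most $\log d-\sum_bG_{k_b}q_b^2$. Since $\sum_bq_b=1$, the Cauchy–Schwarz inequality gives (6).

For equal blocks, (7) is the posterior mean under the stated prior, and (8) equals $\log d-(k/d)G_k$ on its support. Thus the Bayes risk meets the upper bound (6), which proves the remaining claims. □

The case of one block answers the question in [2].

**Corollary 1.** *For every $d\ge2$, we have $\min_ER(E)=\log d-G_d$, and the minimizers are exactly the 2-designs. In particular, a minimax POVM has at least $d^2$ outcomes, and the minimax POVMs with $d^2$ outcomes are exactly the SIC-POVMs.*

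**Proof.** By (5) and Theorem 2, every 2-design is a minimizer.

Conversely, suppose that $R(E)=\log d-G_d$. Then every $\tau_x$ is pure by (5). A minimax estimator exists [2] (Theorem 2). It is Bayes for the uniform prior, so it equals $(I+\tau_x)/(d+1)$. Its risk at a pure state $u$ is

$$\log(d+1)-\log2\sum_xa_x\langle u|\tau_x|u\rangle^2.$$

This continuous function never exceeds its mean, so the sum equals $2/(d+1)$ for all $u$. An operator on the symmetric subspace is determined by its expectations in the vectors $u\otimes u$. Hence (3) holds. □

We now combine the two bounds. Let $N_d(\varepsilon)$ be the least number of outcomes of a POVM with gain at least $(1-\varepsilon)G_d$.

**Theorem 3.**

1. *If $N/d\to\infty$ and $N/d^2\to0$, then*
$$R_{d,N}=\log d-\frac\alpha d+\frac{\beta+o(1)}N.$$
2. *If $\varepsilon\to0$ and $\varepsilon d\to\infty$, then $N_d(\varepsilon)=(1+o(1))\,\beta d/(\alpha\varepsilon)$.*
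3. *Let $k\ge2$ divide $d$. The gain $(k/d)G_k$ is attained with $(k+1)d$ outcomes if $k$ is a prime power, and with $kd$ outcomes if $\mathbb C^k$ has a SIC-POVM. Every POVM with at least this gain has at least $(k-C')d$ outcomes, where $C'$ is an absolute constant.*
4. *If SIC-POVMs exist in all dimensions up to $d$, then for $d\le N\le d^2$,*
$$R_{d,N}=\log d-\frac\alpha d+\frac\beta N+O\Big(\frac d{N^2}+\frac1{d^2}\Big).$$

**Proof.** Take $m\le d/2$ blocks of dimensions $\lfloor d/m\rfloor$ or $\lceil d/m\rceil$. From (1), $1/G_k=k/\alpha+\beta/\alpha^2+O(1/k)$. Therefore (6) gives

$$R(E)\le\log d-\frac\alpha d+\frac{\beta m}{d^2}+O\Big(\frac{m^2}{d^3}\Big). \tag{9}$$

(1) Fix $\delta>0$ and let $m=\lceil(1+\delta)d^2/N\rceil$. Both $m$ and $d/m$ tend to infinity. The designs of Section 2.1 use $(1+o(1))d^2/m$ outcomes in total, which is eventually at most $N$. Combine (9) with Theorem 1 and let $\delta\to0$.

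(2) We have $(1-\varepsilon)G_d=\alpha/d-(1+o(1))\alpha\varepsilon/d$. Apply part (1) with $N=\lfloor\lambda\beta d/(\alpha\varepsilon)\rfloor$, for fixed $0<\lambda<1$ and for fixed $\lambda>1$.

(3) Attainment follows from Theorem 2. For a fixed positive integer $c$ and $k\ge 2c$, Theorem 1 bounds $d$ times the gain of any POVM with at most $(k-c)d$ outcomes by

$$\alpha-\frac\beta{k-c}+\frac C{(k-c)^2}\le\alpha-\frac\beta k-\frac{\beta c-4C}{k^2}.$$

By (1), this is smaller than $kG_k$ if $c$ is a sufficiently large constant. Take $C'=2c$.

(4) The lower bound is Theorem 1. If $N<4d$, the upper bound follows from $R_{d,N}\le\log d$. Otherwise, let

$$m=\lceil d^2/(N-d/4)\rceil=d^2/N+O(d^3/N^2+1).$$

Then $m\le d/2$, and SIC-POVMs on the blocks use at most $d^2/m+m/4\le N$ outcomes. Apply (9). □

Radchenko and Wheeler have announced a proof that SIC-POVMs exist in every dimension, as reported in [16]. We do not rely on it.

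Another way to save outcomes is to keep only $k$ bases of a complete set of mutually unbiased bases. This uses $kd$ outcomes, as does a direct sum of $k$-dimensional SIC-POVMs. The direct sum loses a fraction $O(1/k)$ of the gain. For the standard unbiased bases, the loss is at least of order $1/\sqrt k$.

**Proposition 2.** *Let $d$ be an odd prime, $\omega=e^{2\pi i/d}$ and $1\le k\le d/2$. Let $E$ consist of the bases*

$$e_{b,j}=d^{-1/2}\big(\omega^{bs^2+js}\big)_{s\in\mathbb Z_d},\qquad j\in\mathbb Z_d,$$

*for $k$ distinct values of $b\in\mathbb Z_d$, each with weight $1/k$. Then the gain of $E$ is at most $(1-c/\sqrt k)G_d$, for an absolute constant $c>0$.*

The proof is in Appendix A.

Theorem 3 (3) shows that direct sums of SIC-POVMs of equal dimension are optimal up to an additive constant in $N/d$. Whether they are exactly optimal among POVMs with $kd$ outcomes, for large $k$, remains open. We have also not determined the limiting value of $d(\log d-R_{d,N})$ for a fixed ratio $N/d$.

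## Appendix A. Proofs

We begin with a bound on tensor contractions. A network has a tensor of order four at each vertex of a multigraph, and each edge contracts a pair of indices. We need three types, each with four free indices:

- (a) three vertices $p,q,r$, with single edges $pq$, $pr$ and a double edge $qr$;
- (b) the complete graph on four vertices;
- (c) a four-cycle with two opposite edges doubled.

**Lemma A1.** *Suppose that every vertex tensor satisfies $\|\cdot\|_{1,3}\le\delta\le1$ and $\|\cdot\|_{2,2}\le1$. Then a network of these types satisfies $\|\cdot\|_{1,3}\le\delta^3$ and $\|\cdot\|_{2,2}\le\delta^2$.*

**Proof.** Fix a flattening and order the vertices. Call an index of a vertex incoming if it is an input or is contracted with an earlier vertex. The flattening is the product of the corresponding vertex flattenings, each tensored with an identity. A vertex with one or three incoming indices contributes at most $\delta$ to the norm, and a vertex with two contributes at most $1$.

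For type (a), the following cases are exhaustive up to symmetry and transposition.

| Inputs | Order | Numbers of incoming indices |
|---|---|---|
| one at $p$ | $p,q,r$ | $1,1,3$ |
| one at $q$ | $q,p,r$ | $1,1,3$ |
| two at $p$ | $p,q,r$ | $2,1,3$ |
| one each at $p$ and $q$ | $q,p,r$ | $1,2,3$ |

For types (b) and (c), let $\mu_{ij}\le2$ be the number of edges between the $i$th and $j$th vertices. With one input, start at its vertex and continue along a single edge. The numbers are $1,1,3-\mu_{34},3$. With two inputs, put their vertices first. The numbers are $1,1+\mu_{12},3-\mu_{34},3$. □

**Proof of Lemma 2.** Put $\varepsilon=\|T\|_{1,3}$. We will take $C_0\ge4$, so $2\varepsilon\le1$. Let $\mathcal K$ be the compact convex set of fully symmetric tensors $Q$ with $\|Q\|_{1,3}\le2\varepsilon$ and $\|Q\|_{2,2}\le1$. We first realize each $Q\in\mathcal K$ approximately, and then remove the error by a fixed point argument.

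Regard tensors as operators on $\mathbb R^n\otimes\mathbb R^n$, and write $U^\sharp_{ijkl}=U_{ij,kl}+U_{ik,jl}+U_{il,jk}$. For $Q\in\mathcal K$, define

$$L=(I+Q)^{1/2}-I,\qquad M=L^2,\qquad H=\tfrac12(Q-M^\sharp).$$

Then $Q=2L+M$. The operators $L$ and $M$ are symmetric and vanish on antisymmetric tensors, so $H$ is fully symmetric.

For such operators, $\|U\|_{1,3}^2=\|\operatorname{Tr}_2U^2\|$. Since $M^2\le L^2\le Q^2\le I$, we have $\|L\|_{1,3},\|M\|_{1,3}\le2\varepsilon$ and $\|M\|\le1$. The other two $(2,2)$ flattenings of $M_{ij,kl}=\sum_{a,b}L_{ijab}L_{klab}$ have one input on each factor, so their norms are at most $\|L\|_{1,3}^2\le1$. It follows that both $L=(Q-M)/2$ and $H/2$ satisfy the hypothesis of Lemma A1 with $\delta=2\varepsilon$.

Let $\xi$ be a standard Gaussian vector, and set

$$y_i=\xi_i+\frac16\sum_{a,b,c}H_{iabc}\big(\xi_a\xi_b\xi_c-\delta_{ab}\xi_c-\delta_{ac}\xi_b-\delta_{bc}\xi_a\big).$$

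The vector $y$ has mean zero and covariance $\Sigma=I+\frac16\operatorname{Tr}_2H^2$, and $I\le\Sigma\le(1+3\varepsilon^2)I$.

By the diagram formula [17], a joint cumulant of Wick polynomials is the sum over connected pairings with no pair inside one polynomial. We classify the terms of the fourth cumulant of $y$ by the number of cubic factors.

- With no cubic factor, there is no connected pairing.
- One cubic factor contributes $4H$.
- With two cubic factors, each is paired with one linear factor. Cubic factors at positions $i,j$ contribute $\frac12\{(H^2)_{ik,jl}+(H^2)_{il,jk}\}$. The six choices of positions sum to $2(H^2)^\sharp$.
- Three cubic factors give networks of type (a) in $H$.
- Four cubic factors give networks of types (b) and (c), the only connected loopless cubic multigraphs on four vertices.

Let $2Z$ be the sum of the last two contributions. Then

$$\tfrac12\operatorname{cum}_4(y)=2H+(H^2)^\sharp+Z=Q+(H^2-L^2)^\sharp+Z.$$

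Put $J=H-L$, so that $J_{ij,kl}=-\frac12(M_{ik,jl}+M_{il,jk})$. Substituting $M=L^2$ shows that $H^2-L^2=HJ+JL$ is a linear combination of four networks of type (a) in $H$ and $L$. Thus $\frac12\operatorname{cum}_4(y)-Q$ is a fixed linear combination of networks covered by Lemma A1. Its $(1,3)$ norm is $O(\varepsilon^3)$, and its $(2,2)$ norm is $O(\varepsilon^2)$.

Define $\Psi(Q)=\frac12\operatorname{cum}_4(\Sigma^{-1/2}y)$. Applying $\Sigma^{-1/2}$ to all four indices changes each flattening by at most $4\|\Sigma^{-1/2}-I\|=O(\varepsilon^2)$ times its norm. Hence, for a constant $C_1$ independent of $C_0$,

$$\|\Psi(Q)-Q\|_{1,3}\le C_1\varepsilon^3,\qquad\|\Psi(Q)-Q\|_{2,2}\le C_1\varepsilon^2.$$

Take $C_0=\max\{4,C_1\}$. By the hypothesis on $T$, the continuous map $Q\mapsto T+Q-\Psi(Q)$ sends $\mathcal K$ into itself. Brouwer's theorem gives a $Q$ with $\Psi(Q)=T$, and $\Sigma^{-1/2}y$ is the required vector. □

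**Proof of Lemma 3.** Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and let $T$ be the real symmetric tensor with

$$T(u,u,u,u)=-\tfrac34\langle u\otimes u|Y|u\otimes u\rangle.$$

Passing from real coordinates to $(u,\bar u)/\sqrt2$ is a unitary change of coordinates, so it preserves the flattening norms. In these coordinates, an entry vanishes unless exactly two indices are conjugated, and $T_{\bar i\bar jkl}=-Y_{ij,kl}/2$.

Up to signs and the ordering of indices, the $(2,2)$ flattening is therefore the direct sum of $Y/2$, its transpose, and $\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\widehat Y$. The Gram matrix of the $(1,3)$ flattening is the direct sum of $\frac34\operatorname{Tr}_2Y^2$ and its transpose. Thus Lemma 2 applies. It gives $y\in\mathbb C^d$ with $\mathbb E|y|^2=2d$ and

$$\mathbb E(\operatorname{Re}\langle u|y\rangle)^4=3|u|^4-\tfrac32\langle u\otimes u|Y|u\otimes u\rangle.$$

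Averaging over the phase of $u$ turns the left side into $\frac38\mathbb E|\langle u|y\rangle|^4$ and preserves the right side. For $z=y/\sqrt2$, we obtain

$$\mathbb E|\langle u|z\rangle|^4=\langle u\otimes u|I+F-Y|u\otimes u\rangle$$

for all $u$. These values determine the operator on the symmetric subspace. □

**Proof of Lemma 4.** For $\Gamma>0$, let $\{B_i\}$ be a Hilbert–Schmidt orthonormal basis of the real span of the matrices $\Gamma^{1/2}\tau_x\Gamma^{1/2}$, and put $K(\Gamma)=\sum_iB_i^2$. The dimension of this span is at most $N$ and does not depend on $\Gamma$. Hence $K(\Gamma)$ is continuous in $\Gamma$, and $\operatorname{Tr}K(\Gamma)\le N$. The map

$$\Gamma\mapsto\kappa^{-1/2}\gamma\big(K(\Gamma)/\kappa\big)$$

sends the compact convex set $\{\gamma(d)I\le\sqrt\kappa\,\Gamma\le2I\}$ into itself. Take a fixed point $\Gamma$, write $K=K(\Gamma)$, and set $A_i=\Gamma^{1/2}B_i\Gamma^{1/2}$.

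Property 1 holds with $s_j$ the eigenvalues of $K/\kappa$. Moreover, $\Gamma$ commutes with $K$, and the definition of $\gamma$ gives

$$\|\Gamma\|\le2/\sqrt\kappa,\qquad\Gamma K\le2\sqrt\kappa\,I,\qquad\Gamma K\Gamma\le I.$$

Since $\Gamma^{1/2}\tau_x\Gamma^{1/2}$ lies in the span of the $B_i$, we have $\Lambda(\tau_x)=\Gamma\tau_x\Gamma$. For vectors $u,v$, Bessel's inequality gives

$$\sum_i|\langle u|A_i|v\rangle|^2\le\langle u|\Gamma|u\rangle\langle v|\Gamma|v\rangle.$$

This proves property 2.

For property 3, we have $\|\Lambda\|\le\|\Gamma\|^2\le 4/\kappa$ and $\sum_iA_i^2\le\|\Gamma\|\,\Gamma K\le4I$. The Hermitian operator $\sum_iA_i\otimes A_i$ is similar to $\sum_i(\Gamma B_i\otimes I)(I\otimes B_i\Gamma)$. By the operator Cauchy–Schwarz inequality, the latter has norm at most $\|\Gamma K\Gamma\|\le1$. Hence $\|\sum_iA_i\otimes A_i\|\le1$. The same argument applies to $\sum_iA_i\otimes\bar A_i$, which is the matrix of $\Phi$. □

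**Proof of Theorem 1.** If $\kappa$ is at most a fixed constant, the claim follows from (5) and $G_d=O(1/d)$ by enlarging $C$. We may therefore assume that

$$\kappa\ge384,\qquad t:=1-\frac{4+64C_0}\kappa>0.$$

*The prior.* Take $\Gamma$ and $A_i$ from Lemma 4, and set $Y=t(I+F)\sum_iA_i\otimes A_i$. Then $\|Y\|/2\le t$. Also $\widehat Y=t(\Lambda+\Phi)$, so $\|\widehat Y\|\le t+4/\kappa$. The Gram matrix $(\operatorname{Tr}A_iA_j)$ has norm $\|\Lambda\|$, and therefore

$$\operatorname{Tr}_2Y^2\le4\sum_{i,j}\operatorname{Tr}(A_iA_j)A_iA_j\le\frac{16}\kappa\sum_iA_i^2\le\frac{64}\kappa I.$$

Lemmas 3 and 1 now give

$$d^2\{\log d-R(E)\}\le\sum_xa_x\operatorname{Tr}\varphi(I+\tau_x-Y_x),\qquad Y_x=t\{\Gamma\tau_x\Gamma+\Phi(\tau_x)\}. \tag{A1}$$

*The contribution of one outcome.* Put

$$g_x=\operatorname{Tr}\tau_x\Gamma,\qquad h_x=\operatorname{Tr}\tau_x\Phi(\Gamma),\qquad e_x=1-\|\tau_x\|.$$

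By Lemma 4, we have $g_x^2\le4/\kappa$ and $h_x^2\le64/\kappa$. Both $\Gamma\tau_x\Gamma$ and $\Phi(\tau_x)$ lie between $0$ and $(4/\kappa)I$.

The second derivative of $\operatorname{Tr}\varphi$ at $W>0$ in a Hermitian direction $Z$ is at most $\operatorname{Tr}Z^2/\lambda_{\min}(W)$. Since $\varphi'=\log$, Taylor's theorem gives

$$\operatorname{Tr}\varphi(I+\tau_x-Y_x)\le\operatorname{Tr}\varphi(I+\tau_x)-\operatorname{Tr}Y_x\log(I+\tau_x)+\frac{\operatorname{Tr}Y_x^2}{2(1-8/\kappa)}. \tag{A2}$$

We bound the three terms in turn.

First, $\varphi(1)=0$, $\varphi(2)=\alpha$ and $\varphi''\ge1/2$ on $[1,2]$. Thus $\varphi(1+s)\le\alpha s-s(1-s)/4$ on $[0,1]$, and

$$\operatorname{Tr}\varphi(I+\tau_x)\le\alpha-\frac{1-\operatorname{Tr}\tau_x^2}4\le\alpha-\frac{e_x}4. \tag{A3}$$

Second, consider the quadratic forms

$$b_1(\tau)=\operatorname{Tr}\tau\Lambda(\tau),\quad b_2(\tau)=\operatorname{Tr}\tau\Phi(\tau),\quad b_3(\tau)=\operatorname{Tr}\Gamma\tau\Gamma\tau,\quad b_4(\tau)=(\operatorname{Tr}\Gamma\tau)^2.$$

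Their bilinear forms are bounded in absolute value by $4/\kappa$ on pairs of states. The projection onto a top eigenvector of $\tau_x$ differs from $\tau_x$ by $2e_x$ in trace norm. Replacing $\tau_x$ by this projection therefore changes each $b_l$ by at most $16e_x/\kappa$.

On pure states, $b_1=b_2$ and $b_3=b_4$. At $\tau_x$, Lemma 4 gives $b_1=b_3$. Hence $b_1(\tau_x)+b_2(\tau_x)\ge2g_x^2-96e_x/\kappa$. Since $Y_x\ge0$ and $\log(I+\tau_x)\ge\tau_x\log2$, we obtain

$$\operatorname{Tr}Y_x\log(I+\tau_x)\ge t\Big(2g_x^2-\frac{96e_x}\kappa\Big)\log2. \tag{A4}$$

Third, $\operatorname{Tr}\Gamma\tau_x\Gamma\le4/\kappa$ and $\operatorname{Tr}\Phi(\tau_x)^2\le g_x\operatorname{Tr}\Gamma\Phi(\tau_x)=g_xh_x$. Thus

$$\operatorname{Tr}Y_x^2\le g_xh_x+\frac{48}{\kappa^2}\le\frac{g_x^2+h_x^2}2+\frac{48}{\kappa^2}. \tag{A5}$$

Insert (A3)–(A5) into (A2). The terms in $e_x$ have a nonpositive sum because $\kappa\ge384$. Using $t=1-O(1/\kappa)$ and $2\log2-\frac14=\beta+\frac14$, we find

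$$\operatorname{Tr}\varphi(I+\tau_x-Y_x)\le\alpha-\Big(\beta+\frac14\Big)g_x^2+\frac{h_x^2}4+O(\kappa^{-2}). \tag{A6}$$

*The sum over outcomes.* Write $\gamma_j=\gamma(s_j)$. From $\sum_xa_x\tau_x=I$ and $g_x^2\ge2g_x/\sqrt\kappa-1/\kappa$,

$$\sum_xa_xg_x^2\ge\frac1\kappa\sum_j(2\gamma_j-1). \tag{A7}$$

From $h_x^2\le\operatorname{Tr}\tau_x\Phi(\Gamma)^2$ and $\|\Phi\|\le1$,

$$\sum_xa_xh_x^2\le\operatorname{Tr}\Phi(\Gamma)^2\le\operatorname{Tr}\Gamma^2=\frac1\kappa\sum_j\gamma_j^2.$$

Put $f(v)=\beta(2v-1)-(v-1)^2/4$. Then (A1) and (A6) yield

$$d^2\{\log d-R(E)\}\le\alpha d-\frac1\kappa\sum_jf(\gamma_j)+O(d/\kappa^2). \tag{A8}$$

We claim that $f(\gamma(s))\ge\beta(2-s)$ for all $s\ge0$. There are three cases, and each uses $\beta>1/4$.

- If $s\le1/4$, then $f(\gamma(s))=3\beta-1/4\ge2\beta$.
- If $1/4\le s\le4$, then $v=\gamma(s)=s^{-1/2}\le2$, and
$$f(v)-\beta(2-s)=(v-1)^2\Big\{\frac{\beta(2v+1)}{v^2}-\frac14\Big\}\ge0.$$
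- If $s\ge4$, then $f(\gamma(s))\ge-\beta-1/4\ge-2\beta\ge\beta(2-s)$.

Since $\sum_js_j\le d$, it follows that

$$\sum_jf(\gamma_j)\ge\beta d. \tag{A9}$$

Substituting (A9) into (A8) and dividing by $d^2$ completes the proof. □

**Proof of Proposition 1.** The uniform average of $\sum_xa_x\langle u|\tau_x|u\rangle^2$ is $2/(d+1)$, which settles the case of bounded $\kappa$. Otherwise, average over the prior in the proof of Theorem 1. Since every $\tau_x$ is pure, this average is at most

$$d^{-2}\sum_xa_x\operatorname{Tr}\tau_x(I+\tau_x-Y_x)=d^{-2}\sum_xa_x(2-2tg_x^2).$$

By (A7), (A9) and $f(v)\le\beta(2v-1)$, we have $\sum_xa_xg_x^2\ge d/\kappa$. The average is therefore at most $2/d-2t/N$. □

**Proof of Proposition 2.** Put

$$P=\sum_x\tau_x\otimes\tau_x,\qquad Y=\eta\Big\{P-\frac k{d+1}(I+F)\Big\},\qquad\eta=\frac{2c}{\sqrt k}.$$

For $b\ne b'$, the quadratic Gauss sum gives

$$\langle e_{b,j}|e_{b',j'}\rangle^2=\pm d^{-1}\omega^{-(j'-j)^2/(2(b'-b))},$$

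where the sign depends only on $d$ and the division is modulo $d$. As a matrix in $j,j'$, this is $d^{-1/2}$ times a unitary. The Gram matrix of the vectors $e_{b,j}\otimes e_{b,j}$ thus gives $\|P\|\le1+(k-1)/\sqrt d\le2\sqrt k$. Hence $\|Y\|\le2\eta\sqrt k$.

By mutual unbiasedness, $\widehat P$ acts on traceless matrices as the orthogonal projection onto the span of the $\tau_x-I/d$. Since $\widehat Y(I)=0$, we get $\|\widehat Y\|\le\eta$. Also,

$$\operatorname{Tr}_2Y^2=\eta^2\Big\{k+\frac{k(k-1)}d-\frac{2k^2}{d+1}\Big\}I\le\eta^2kI.$$

Lemma 3 therefore applies when $2c+4C_0c^2\le1$.

We have $\widehat Y(\tau_x)=\delta(\tau_x-I/d)$, where $\delta=\eta\{1-k/(d+1)\}\in[c/\sqrt k,1]$. The prior of Lemma 1 has posterior mean

$$\sigma_\pi(x)=(1-\delta)\frac{I+\tau_x}{d+1}+\delta\frac Id.$$

By concavity, its entropy is at least $\log d-(1-\delta)G_d$. The claim follows from (4). □

## References

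1. Tanaka, F.; Komaki, F. Bayesian predictive density operators for exchangeable quantum-statistical models. *Phys. Rev. A* **2005**, *71*, 052323.
2. Koyama, T.; Matsuda, T.; Komaki, F. Minimax estimation of quantum states based on the latent information priors. *Entropy* **2017**, *19*, 618.
3. Komaki, F. Bayesian predictive densities based on latent information priors. *J. Stat. Plan. Inference* **2011**, *141*, 3705–3715.
4. Quadeer, M.; Tomamichel, M.; Ferrie, C. Minimax quantum state estimation under Bregman divergence. *Quantum* **2019**, *3*, 126.
5. Hayashi, M.; Dasgupta, A.; Warsi, N.A. Haar-Bayesian pure-state prediction under relative-entropy loss: Arbitrary-effect reduction and global optimality. *arXiv* **2026**, arXiv:2609.10072.
6. Hayashi, A.; Hashimoto, T.; Horibe, M. Reexamination of optimal quantum state estimation of pure states. *Phys. Rev. A* **2005**, *72*, 032325.
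7. Scott, A.J. Tight informationally complete quantum measurements. *J. Phys. A* **2006**, *39*, 13507–13530.
8. Castellano, R.; Grinko, D.; Boreiri, S.; Brunner, N.; Pauwels, J. Stronger Welch bounds and optimal approximate $k$-designs. *arXiv* **2026**, arXiv:2602.13099.
9. Renes, J.M.; Blume-Kohout, R.; Scott, A.J.; Caves, C.M. Symmetric informationally complete quantum measurements. *J. Math. Phys.* **2004**, *45*, 2171–2180.
10. Wootters, W.K.; Fields, B.D. Optimal state-determination by mutually unbiased measurements. *Ann. Phys.* **1989**, *191*, 363–381.
11. Klappenecker, A.; Rötteler, M. Mutually unbiased bases are complex projective 2-designs. In *Proceedings of the IEEE International Symposium on Information Theory*, 2005; pp. 1740–1744.
12. Jasper, J.; Mixon, D.G. Nearly tight weighted 2-designs in complex projective spaces of every dimension. Preprint, **2025**.
13. Fleishman, A.I. A method for simulating non-normal distributions. *Psychometrika* **1978**, *43*, 521–532.
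14. Bandeira, A.S.; Boedihardjo, M.T.; van Handel, R. Matrix concentration inequalities and free probability. *Invent. Math.* **2023**, *234*, 419–487.
15. Barvinok, A.; Rudelson, M. When a system of real quadratic equations has a solution. *arXiv* **2021**, arXiv:2106.08119.
16. Varadarajan, B. Exact Weyl-Heisenberg SICs from ghost-guided algebraic reconstruction. *arXiv* **2026**, arXiv:2612.04533.
17. Peccati, G.; Taqqu, M.S. *Wiener Chaos: Moments, Cumulants and Diagrams*; Springer: Milan, Italy, 2011.
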